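# Near-Optimal Federated Learning under Every Sequence of Client Selection and Gradient Compression Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Client selection and gradient compression make federated learning (FL) cheaper, but they perturb each aggregated update by an amount that changes with the network. For strongly convex losses, the analysis of FedCG bounds the squared error after $K$ rounds by $\mathcal O(1/K)+\mathcal O(\alpha)+\mathcal O(\beta)$, where $\alpha$ and $\beta$ are the largest selection and compression errors. We replace this bound by an explicit function of the whole error sequence. A server-side rule, FedAudit, attains the new bound without controlling or foreseeing the errors. A lower bound against all randomized rules shows that it is optimal for every sequence, up to logarithmic factors in the condition number $\kappa$ and a constant factor in the smoothness parameter. The optimal error depends on the order of the rounds. On an explicit sequence, our guarantee is smaller by a factor $\sqrt\kappa/\log^3\kappa$ than any guarantee that ignores this order.

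## I. Introduction

In FL, a parameter server (PS) trains a model on data that remain with the clients. To save communication, it contacts a few clients per round and receives compressed updates from them. Jiang et al. [1] combine these two measures in the FedCG framework. Their main theorem states that
$$
\mathbb E\|\mathbf x^K-\mathbf x^*\|^2\le \mathcal O(1/K)+\mathcal O(\alpha)+\mathcal O(\beta),\tag{1}
$$
where $\alpha$ and $\beta$ are the largest approximation error and compression error that occur during training.

Three issues arise when (1) is applied to a dynamic network. *(1) Worst-round dependence.* One congested round determines the guarantee. Analyses of inexact gradient methods replace the maximum by a weighted mean, which remains large when most rounds are poor. *(2) Uncontrolled order.* Multilevel methods can combine many coarse gradients with a few accurate ones, but they obtain each accuracy on demand. A PS has to take good rounds when the network offers them. *(3) Missing converse.* These upper bounds do not say what is achievable on a given sequence of errors.

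We therefore ask: *for an arbitrary sequence of selection and compression errors, what is the smallest model error that the PS can guarantee?*

We answer this question with a quantity $\Phi_a$, defined in (5), which optimizes over all ways of cutting the sequence into intervals. Our contributions are the following.

- We design a rule that changes only the PS and guarantees
$$\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le C\log^2(2\kappa)\,\Phi_{1/2500}$$
on every sequence (Theorem 2). The same theorem gives (1) with squared error terms and without logarithms (Corollary 1).
- We prove that on every sequence, and for $\kappa\ge100$, every randomized rule has worst-case error at least $c\,\Phi_{31}/\log\kappa$. The logarithm disappears when there is no sampling noise (Theorem 1).
- We give a sequence on which our rule has error $\mathcal O(R^2\log^2\kappa/\sqrt\kappa)$, where $R$ bounds the initial distance to $\mathbf x^*$. If the same errors arrive in increasing or decreasing order, every rule has worst-case error $\Omega(R^2/\log\kappa)$ (Corollary 2).

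Like (1), our results use only the sizes of the errors. Optimality refers to this information and to bounds that hold in every dimension.

Section II discusses earlier work, and Section III defines the problem. Section IV derives the error model and the lower bound. Section V presents the algorithm and its guarantee. Section VI compares the bounds, and Section VII concludes.

## II. Related Work

The bound (1) extends the analysis of diverse client selection by Balakrishnan et al. [2]. Error floors of this kind are well understood for biased SGD [3], and accelerated methods with additive gradient errors have been studied extensively [4]–[7]. These analyses use a uniform error level or an accumulated sum of errors. Cui et al. [8] choose compression rates by minimizing such a weighted sum, and Van Dessel and Glineur [9] do so for general inexact oracles. Gösgens and Van Parys [10] treat nonsmooth problems with a total corruption budget. Another line of work removes compression floors by changing what clients transmit, through error feedback, repeated compression or control variates [11]–[13]. Those methods use more than the sizes of the errors, so our lower bound does not apply to them.

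The work closest to our algorithm is on multilevel Monte Carlo gradients, by Hu et al. [14] and by Paing and Jacot [15]. They show that coarse gradients with occasional accurate corrections can greatly reduce the total cost of optimization. Our estimator is the same randomized telescoping sum, which goes back to Giles [16] and to Rhee and Glynn [17]. In [14], [15], the optimizer selects the accuracy of each query. Here the accuracies and their order are imposed, and we seek the optimal error for each individual sequence. To our knowledge, no such characterization was known.

We also use established proof techniques. The outer loop is a restarted accelerated stochastic method [18]. The hard function is a smoothed maximum, in the spirit of [19], [20]. It is hidden by a random rotation [21] and revealed through random leaks [22]. The new ingredients are the quantity $\Phi_a$, a hard function fitted to the error sequence, and the argument that turns the waiting times of the algorithm into a bound by $\Phi_a$.

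## III. Preliminaries and Problem Formulation

### A. Federated Learning Basics

The objective is $F=\sum_{n=1}^N p_nF_n$ on $\mathbb R^d$, where the weights $p_n\ge0$ sum to one. Its minimizer is $\mathbf x^*$ and the initial model is $\mathbf x^0$. In round $k=1,\dots,K$, the PS sends a model $\mathbf x^k$ to a set $\mathcal M^k$ of $M$ clients. Each of them sets $\mathbf x_n^{k,0}=\mathbf x^k$ and computes
$$
\mathbf x_n^{k,j+1}=\mathbf x_n^{k,j}-\eta_k\nabla F_n(\mathbf x_n^{k,j};\xi_n^{k,j}),\qquad
\mathbf G_n^k=\sum_{j=0}^{H-1}\nabla F_n(\mathbf x_n^{k,j};\xi_n^{k,j}).
$$
It uploads a compressed vector $\tilde{\mathbf G}_n^k$, and the PS forms
$$
\mathbf g^k=\frac1H\sum_{n\in\mathcal M^k}w_n^k\tilde{\mathbf G}_n^k .
$$
The weights $w_n^k\ge 0$ sum to one. They and $\mathcal M^k$ are fixed before the samples of the round are drawn. FedCG takes $w_n^k=1/M$ and $\mathbf x^{k+1}=\mathbf x^k-\eta_kH\mathbf g^k$.

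### B. Selection and Compression Errors

The approximation error and the compression error are
$$
\alpha_k=\Big\|\sum_{n\in\mathcal M^k}w_n^k\nabla F_n(\mathbf x^k)-\nabla F(\mathbf x^k)\Big\|,\qquad
\beta_n^k=\|\tilde{\mathbf G}_n^k-\mathbf G_n^k\|.
$$
We measure $\alpha_k$ at the broadcast model and with the weights actually used for aggregation, whereas [1] uses auxiliary local iterates and cluster-size weights. The selection policy and the compressors are arbitrary.

### C. Problem Formulation

Fix $L\ge\mu>0$, $R>0$, and nonnegative numbers $\nu,\Delta,\varepsilon_1,\dots,\varepsilon_K$. Let $\kappa=L/\mu$. An instance is *admissible* if $F$ is $L$-smooth and $\mu$-strongly convex, $\|\mathbf x^0-\mathbf x^*\|\le R$, and
$$
\begin{gathered}
\mathbf g^k=\nabla F(\mathbf x^k)+\mathbf e^k+\boldsymbol\omega^k,\\
\|\mathbf e^k\|\le\varepsilon_k+\Delta,\qquad
\mathbb E[\boldsymbol\omega^k\mid\mathcal H_k]=0,\qquad
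\mathbb E[\|\boldsymbol\omega^k\|^2\mid\mathcal H_k]\le\nu^2 .
\end{gathered}\tag{2}
$$
Here $\mathcal H_k$ is the history up to and including the choice of $\mathbf x^k$. The error $\mathbf e^k$ may depend on $\mathcal H_k$ and $\boldsymbol\omega^k$ in any way.

The PS knows $\mu,L,R,\nu$ and learns $\varepsilon_k$ by the end of round $k$. It does not know $\Delta$, which covers any unreported error. A *rule* chooses the models $\mathbf x^k$ and an output $\hat{\mathbf x}$ from past answers and its own coins. The goal is to minimize the worst-case value of $\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2$.

We now define the quantity that governs this problem. For a set $I$ of rounds, let $\varepsilon_{(m)}(I)$ be its $m$-th smallest error. The *resolution* of $I$ is
$$
\rho(I)=\min_{1\le m\le|I|}\max\{\varepsilon_{(m)}(I),\ \nu/\sqrt m\},\qquad\rho(\emptyset)=\infty.\tag{3}
$$
It measures how accurately one gradient can be estimated from the rounds in $I$. If $\nu=0$, it is the smallest error in $I$. Two facts follow directly from (3).

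- **(R1)** If $b>0$ and at most $\nu^2/b^2$ rounds of $I$ have $\varepsilon_k\le b$, then $\rho(I)\ge b$.
- **(R2)** If $\rho(I)>0$, then at most $\nu^2/\rho(I)^2$ rounds of $I$ have $\varepsilon_k<\rho(I)$.

Let $\mathcal C\subseteq\{1,\dots,K\}$ be a set of $t$ rounds, called *cuts*. Removing them leaves $t+1$ possibly empty intervals $I_0,\dots,I_t$, listed in time order and called *gaps*. For $a>0$, define
$$
P_a(\mathcal C)=\frac{e^{at/\sqrt\kappa}}{R^2}+\sum_{i=0}^te^{a(t-i)/\sqrt\kappa}\frac{\mu^2}{\rho(I_i)^2},\tag{4}
$$
$$
\Phi_a=\frac1{\min_{\mathcal C}P_a(\mathcal C)}.\tag{5}
$$
Cutting every round shows that $\Phi_a>0$. Informally, an adversary can hide one direction of the solution throughout a gap, but must give it up at the next cut.

Throughout, $c$ and $C$ are positive universal constants, which we have not optimized. We also write
$$
T=\lceil12\sqrt\kappa\rceil,\qquad\Lambda=\lceil\log_2T\rceil\ge4 .
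$$

## IV. Convergence Analysis

We first show that the protocol of Section III satisfies (2). We then bound the error of every rule from below.

### A. Error Model

We use the assumptions of [1], with the independence of the samples made explicit.

**Assumption 1.** Each $F_n$ is $L$-smooth.

**Assumption 2.** Each $F_n$ is $\mu$-strongly convex.

**Assumption 3.** Given the past, the stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$.

**Assumption 4.** The stochastic gradients computed during training have norm at most $G$.

The last assumption only controls local drift. It is unnecessary if $H=1$ or $\eta_k=0$.

**Lemma 1.** *Let Assumptions 1–4 hold. Suppose that almost surely, in each round,*
$$
\alpha_k+\frac1H\sum_nw_n^k\beta_n^k+\frac{LG(H-1)\eta_k}2\le\varepsilon_k+\Delta,\qquad
\frac{\sigma^2}H\sum_n(w_n^k)^2\le\nu^2 .
$$
*Then (2) holds. With uniform weights one can take $\nu^2=\sigma^2/(MH)$.*

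*Proof.* Set
$$
\boldsymbol\omega^k=\frac1H\sum_{n,j}w_n^k\big(\nabla F_n(\mathbf x_n^{k,j};\xi_n^{k,j})-\nabla F_n(\mathbf x_n^{k,j})\big).
$$
Its terms have mean zero and are uncorrelated, which gives the noise conditions. The remainder is
$$
\begin{aligned}
\mathbf e^k={}&\Big(\sum_nw_n^k\nabla F_n(\mathbf x^k)-\nabla F(\mathbf x^k)\Big)+\frac1H\sum_nw_n^k(\tilde{\mathbf G}_n^k-\mathbf G_n^k)\\
&+\frac1H\sum_{n,j}w_n^k\big(\nabla F_n(\mathbf x_n^{k,j})-\nabla F_n(\mathbf x^k)\big).
\end{aligned}
$$
The claim follows from smoothness and $\|\mathbf x_n^{k,j}-\mathbf x^k\|\le j\eta_kG$. ∎

### B. A Chain with Adjustable Links

In the rest of this section, $\kappa\ge100$, $\Delta=0$ and $\mathbf x^0=0$. Take radii $R\ge R_1>\dots>R_n>R_{n+1}=0$ such that
$$
c_i^2:=R_i^2-R_{i+1}^2\ge\frac5{\sqrt\kappa}R_i^2\qquad(1\le i\le n).\tag{6}
$$
We call the index $i$ a *link* and $c_i^2/R_i^2$ its *fraction*. Put $\gamma_i=4\mu R_i^2/c_i$, and call $2\gamma_i$ the *height* of the link. If $R_i\le\varrho$ and the fraction is at least $p$, then
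$$
2\gamma_i\le8\mu\varrho/\sqrt p.\tag{7}
$$

Let $\mathbf v_1,\dots,\mathbf v_n$ be orthonormal. Write $x_i=\langle\mathbf v_i,\mathbf x\rangle$ and $\mathbf m_i=\sum_{j<i}c_j\mathbf v_j$. Define
$$
f_0(\mathbf x)=2\mu(\|\mathbf x\|^2-R^2),\qquad
f_i(\mathbf x)=\mu\|\mathbf x-\mathbf m_i\|^2-\gamma_ix_i+3\mu R_i^2\quad(1\le i\le n+1),
$$
where the term $\gamma_{n+1}x_{n+1}$ is zero. Let $\ell=L/2$, and denote the Moreau envelope by
$$
\operatorname{env}f(\mathbf x)=\min_{\mathbf y}\Big\{f(\mathbf y)+\frac\ell2\|\mathbf y-\mathbf x\|^2\Big\}.
$$
Set
$$
F=\operatorname{env}\max_{0\le j\le n+1}f_j,\qquad
F^i=\operatorname{env}\max_{0\le j\le i}f_j,\qquad
\check F^i=\operatorname{env}\max\{f_0,\dots,f_{i-1},f_i+\gamma_ix_i\}.
$$
Thus $F^i$ depends only on $\mathbf v_1,\dots,\mathbf v_i$, and $\check F^i$ depends only on $\mathbf v_1,\dots,\mathbf v_{i-1}$.

We use the following standard facts. The envelope of a $2\mu$-strongly convex function is $\ell$-smooth and $\frac{2\mu\ell}{2\mu+\ell}$-strongly convex, and it has the same minimizer. Its gradient is $\ell(\mathbf x-\mathbf y)$, where $\mathbf y$ is the minimizing (proximal) point. In particular, all the envelopes above are $L$-smooth and $\mu$-strongly convex.

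At $\mathbf m_{n+1}$ we have $f_0\le0$ and $f_i=0$ for $i\ge1$. Since $f_{n+1}\ge0$ everywhere, $F$ is minimized at $\mathbf x^*=\mathbf m_{n+1}$, and $\|\mathbf x^*\|=R_1\le R$.

**Lemma 2.** *There are $D\ge2R$ and $0<\zeta\le R_n/2$, independent of $d$ and of the $\mathbf v_j$, with the following property. Call $\mathbf x$ $i$-blind if $\|\mathbf x\|\ge D$ or $\max_{j\ge i}|x_j|\le\zeta$. At every $i$-blind point,*
$$
\nabla F(\mathbf x)=\nabla F^i(\mathbf x),\qquad\|\nabla F^i(\mathbf x)-\nabla\check F^i(\mathbf x)\|\le2\gamma_i .
$$

*Proof.* The proximal point of $f_0$ is $\ell\mathbf x/(\ell+4\mu)$. The function $f_0$ has a larger quadratic coefficient than the other pieces. Hence, if $D$ is large and $\|\mathbf x\|\ge D$, it dominates them at this point. This point is then the proximal point for all three envelopes, and their gradients agree.

Now suppose that $\max_{j\ge i}|x_j|\le\zeta$. Let $\mathbf y$ be the proximal point for $F^i$. Optimality gives $\ell(\mathbf x-\mathbf y)=\sum_{j\le i}\lambda_j\nabla f_j(\mathbf y)$ for a probability vector $\lambda$. For $j\ge i$, the $j$-th coordinate of this equation is
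$$
\big(\ell+2\mu(1+\lambda_0)\big)y_j=\ell x_j+\lambda_i\gamma_i\mathbf 1\{j=i\}.
$$
Therefore $-\zeta\le y_i\le\zeta+\gamma_i/\ell$, and $|y_j|\le\zeta$ for $j>i$. For $m>i$, it follows that
$$
\begin{aligned}
f_m(\mathbf y)-f_i(\mathbf y)&=-2\mu(R_i^2-R_m^2)+\gamma_iy_i-\gamma_my_m-2\mu\sum_{j=i}^{m-1}c_jy_j\\
&\le-2\mu c_i^2+\frac{\gamma_i^2}\ell+\zeta\sum_{j=1}^n(\gamma_j+2\mu c_j).
\end{aligned}
$$
By (6), $\gamma_i^2/\ell\le\frac{32}{25}\mu c_i^2$. The right side is thus negative for small $\zeta$. So $\mathbf y$ is also the proximal point for $F$, which proves the first claim.

Let $\check{\mathbf y}$ be the proximal point for $\check F^i$. Its optimality condition gives $|\check y_i|\le\zeta$. The two proximal objectives are $\ell$-strongly convex, and at any point $\mathbf z$ they differ by at most $\gamma_i|z_i|$. Adding their strong convexity inequalities yields
$$
\ell\|\mathbf y-\check{\mathbf y}\|^2\le\gamma_i(|y_i|+|\check y_i|)\le\gamma_i^2/\ell+2\gamma_i\zeta .
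$$
For small $\zeta$, this gives $\ell\|\mathbf y-\check{\mathbf y}\|\le2\gamma_i$. ∎

We next describe how links are revealed. A *plan* splits the rounds into consecutive *segments*. It assigns to the segments, in order, disjoint nonempty groups of consecutive links, leaving link $n$ unassigned. It also gives each round $k$ a probability $\pi_k$. Round $k$ *leaks* with probability $\pi_k$, independently of everything else. A segment *fails* if it has at least as many leaks as links.

Let $\Gamma_k$ be the largest height in the group assigned to the segment of round $k$. The plan is *valid* if each round satisfies one of the conditions
$$
\pi_k=1,\qquad\text{or}\qquad\pi_k\nu^2\ge\Gamma_k^2,\qquad\text{or}\qquad\pi_k=0\ \text{ and }\ \Gamma_k\le\varepsilon_k.\tag{8}
$$

**Lemma 3.** *Suppose that a valid plan has a failing segment with probability at most $1/3$. If $d$ is large enough, then for every rule there is an admissible instance with $\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge R_n^2/8$.*

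*Proof.* In each segment, the *active link* starts as the first link of the group and advances by one after each leak. If the group is exhausted, or if $\mathbf x^k$ is not $i$-blind for the active link $i$, the answer is $\nabla F(\mathbf x^k)$. Otherwise it is
$$
\mathbf g^k=\begin{cases}\nabla\check F^i(\mathbf x^k)+\pi_k^{-1}\big(\nabla F^i(\mathbf x^k)-\nabla\check F^i(\mathbf x^k)\big)&\text{if round $k$ leaks},\\ \nabla\check F^i(\mathbf x^k)&\text{otherwise.}\end{cases}\tag{9}
$$
If $\pi_k=0$, Lemma 2 bounds the error of (9) by $\Gamma_k\le\varepsilon_k$. If $\pi_k>0$, the answer is unbiased and has variance at most $\Gamma_k^2(1/\pi_k-1)\le\nu^2$. The instance is therefore admissible for every choice of the $\mathbf v_j$.

Draw $(\mathbf v_j)$ as a uniformly random orthonormal frame. Condition on the coins of the rule and on a leak pattern in which no segment fails. This fixes the active links $i_1\le\dots\le i_K$. Put $i_{K+1}=n$ and $\mathbf x^{K+1}=\hat{\mathbf x}$. Then $i_{k+1}>i_k$ whenever round $k$ leaks.

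Consider an ideal run that always answers by (9). By induction, its query $\mathbf x^k$ is a function of $\mathbf v_1,\dots,\mathbf v_{i_k-1}$. Given these vectors, each remaining $\mathbf v_j$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. By Chebyshev's inequality and a union bound, some $\mathbf x^k$ fails to be $i_k$-blind with probability at most
$$
\frac{(K+1)nD^2}{\zeta^2(d-n)}.
$$
This is at most $1/4$ for large $d$. Outside this event, the real and ideal runs coincide and $\hat{\mathbf x}$ is $n$-blind. Since $x_n^*=R_n$ and $\|\mathbf x^*\|\le R$, we then have $\|\hat{\mathbf x}-\mathbf x^*\|\ge R_n/2$.

The expected squared error is thus at least $\frac23\cdot\frac34\cdot\frac{R_n^2}4=R_n^2/8$. Some fixed frame achieves this average. ∎

### C. Lower Bound

Let $\Lambda_\nu=\Lambda$ if $\nu>0$, and $\Lambda_\nu=1$ if $\nu=0$.

**Theorem 1.** *Let $\kappa\ge100$, and fix any sequence $\varepsilon_1,\dots,\varepsilon_K$. In sufficiently large dimension, every randomized rule has an admissible instance with $\Delta=0$ and*
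$$
\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\ge c\,\Phi_{31}/\Lambda_\nu .
$$
*This holds even if the rule knows the whole sequence in advance.*

*Proof.* Take a set $\mathcal C$ of $t$ cuts that minimizes $P_{31}$. Its resolutions $\rho_i=\rho(I_i)$ are positive. Let *block* $i$ consist of the gap $I_i$ and the cut that follows it, if there is one. Group the blocks into $E$ consecutive *epochs* of $\lceil\sqrt\kappa\rceil\le2\sqrt\kappa$ blocks each, the last possibly shorter.

*Step 1: radii.* For epoch $e$, put $\tau_e=E+1-e$ and $Q_e=\sum_{i\in e}\mu^2/\rho_i^2$. Starting from $\varrho_0=R$, define
$$
\varrho_e^{-2}=4^{21}\varrho_{e-1}^{-2}+2^{16}\Lambda_\nu4^{\tau_e}Q_e\quad(1\le e\le E),\qquad
\varrho_{E+1}^{-2}=4^{21}\varrho_E^{-2}.\tag{10}
$$
The links of epoch $e$ will lead from radius $\varrho_e$ to radius $\varrho_{e+1}$. For a block $i$ in epoch $e$, set
$$
\phi_i=\frac{64\mu^2\varrho_e^2}{\rho_i^2},\qquad N_e=\frac{\nu^2}{64\mu^2\varrho_e^2}.
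$$
Call a round $k\in I_i$ *marked* if $\varepsilon_k<\rho_i$, and let $n_i$ be the number of marked rounds in $I_i$. By (10) and (R2),
$$
\sum_{i\in e}\phi_i\le\frac{4^{-\tau_e}}{2^{10}\Lambda_\nu},\qquad n_i\le\frac{\nu^2}{\rho_i^2}=N_e\phi_i.\tag{11}
$$
Every unmarked gap round receives $\pi_k=0$. This satisfies (8) as long as the heights used in block $i$ are at most $\rho_i$.

*Step 2: epochs with $N_e\ge64\sqrt\kappa$.* Make the whole epoch one segment, with one link of fraction $1/2$. By (7), its squared height is at most $128\mu^2\varrho_e^2=2\nu^2/N_e$. This is at most $\rho_i^2$ for each block of the epoch, because $\phi_i\le1/2$. Give the cuts and the marked rounds $\pi_k=2/N_e$. Then (8) holds.

The segment fails with probability at most
$$
\frac{4\sqrt\kappa}{N_e}+2\sum_{i\in e}\phi_i .
$$
By (10), $N_e$ at least doubles from one epoch to the next. Together with (11), this bounds the total failure probability of these epochs by $1/8+2^{-9}$.

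*Step 3: epochs with $N_e<64\sqrt\kappa$.* Make each block a segment whose links have fraction
$$
\bar p_i=\max\{5/\sqrt\kappa,\ 2\phi_i\}\le1/2 .
$$
By (7), their squared heights are at most $\rho_i^2/2$. Give the cut $\pi_k=1$. There are two cases, and (8) holds in both.

- If $n_i=0$, use two links. The segment cannot fail.
- If $n_i\ge1$, use $\Lambda+\tau_e+1$ links, and give each marked round $\pi_k=1/(2n_i)\ge\rho_i^2/(2\nu^2)$. Failure requires $\Lambda+\tau_e$ leaks among the marked rounds. This has probability at most $2^{-\Lambda-\tau_e}\le2^{-\tau_e}/(12\sqrt\kappa)$.

Summing over blocks and epochs gives failure probability at most $1/6$. Together with Step 2, the total is below $1/3$.

*Step 4: the links fit.* We check that the fractions in each epoch sum to at most $21$. This is clear in Step 2. In Step 3, the blocks with $n_i=0$ contribute at most $20+4\sum_{i\in e}\phi_i$. If $n_i\ge1$, then $\nu>0$ and $\phi_i\ge1/N_e>1/(64\sqrt\kappa)$, so $\bar p_i\le320\phi_i$. Since $\Lambda+\tau_e+1\le\Lambda4^{\tau_e}$, (11) shows that these blocks contribute at most $320/2^{10}$. The sum is therefore at most $21$.

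A link of fraction $p\le1/2$ multiplies the squared radius by $1-p\ge4^{-p}$. Starting from $\varrho_e^2$, the links of epoch $e$ thus end at a squared radius of at least $4^{-21}\varrho_e^2\ge\varrho_{e+1}^2$. Extend the last of them so that it ends exactly at $\varrho_{e+1}$. This can only increase its fraction and decrease its height, so (6) and (8) still hold. Finally, append link $n$ with $R_n=\varrho_{E+1}$.

*Step 5: the final radius.* Unrolling (10) gives
$$
R_n^{-2}=\frac{4^{21(E+1)}}{R^2}+2^{16}\Lambda_\nu\sum_{e=1}^E4^{22\tau_e}Q_e .
$$
We have $E\le t/\sqrt\kappa+1$, and $\tau_e\le(t-i)/\sqrt\kappa+2$ for each block $i$ of epoch $e$. Since $22\ln4<31$, it follows that $R_n^{-2}\le C\Lambda_\nu P_{31}(\mathcal C)$. Lemma 3 completes the proof. ∎

**Remark.** The instance is an FL problem with $N=M=H=1$ in which $\mathbf e^k$ is the compression error. The compressor is adversarial, so this is not a lower bound for Top-k in particular. For $\Delta>0$, the theorem applies to the sequence $\varepsilon_k+\Delta$.

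## V. Algorithm Design

Theorem 1 suggests that coarse rounds are useful when more accurate rounds are spread among them. FedAudit therefore takes most of its steps with coarse gradients. Occasionally it *audits* a step by sending the same model again until a more accurate round arrives. We describe the overall process, bound the error of its models, and then bound its waiting time.

### A. Overall Process

The basic operation is $\mathrm{Request}(\mathbf y,b,n)$. The PS sends $\mathbf y$ in consecutive rounds and *accepts* those with $\varepsilon_k\le b$. After $n$ accepted rounds, it returns the average of their answers.

Let $\lambda_t=t/(4L)$ and $A_t=\sum_{i\le t}\lambda_i=t(t+1)/(8L)$. Let $J$ be the least integer with $\Lambda4^J\ge T$, so that $1\le J\le\Lambda-1$. Define
$$
q_j=\Lambda4^j/T\quad(0\le j<J),\qquad q_J=1 .
$$

**Algorithm 1: FedAudit**

1. Set $\mathbf u_0=\mathbf x^0$. Run steps 2–4 for stages $s=0,1,\dots$
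2. Set $r_s^2=2^{-s}R^2$, $b_s=\mu r_s/256$ and $\mathbf x_0=\mathbf z_0=\mathbf u_s$.
3. For $t=1,\dots,T$, compute
$$
\begin{aligned}
\mathbf y_t&=(A_{t-1}\mathbf x_{t-1}+\lambda_t\mathbf z_{t-1})/A_t,&\quad\mathbf h_t&=\mathrm{Estimate}(\mathbf y_t,b_s),\\
\mathbf z_t&=\mathbf z_{t-1}-\lambda_t\mathbf h_t,&\mathbf x_t&=(A_{t-1}\mathbf x_{t-1}+\lambda_t\mathbf z_t)/A_t .
\end{aligned}
$$
4. Set $\mathbf u_{s+1}=\mathbf x_T$.

**Algorithm 2: Estimate$(\mathbf y,b)$**

1. If $\Lambda^2\nu^2\ge Tb^2$, return $\mathrm{Request}(\mathbf y,b,\lceil\nu^2/(Tb^2)\rceil)$. Such a stage is called *plain*.
2. Otherwise the stage is *audited*. A *level-$j$ request* is $\bar{\mathbf g}_j=\mathrm{Request}(\mathbf y,2^jb,n_j)$ with $n_j=\lfloor\nu^2/(4^jb^2)\rfloor+1$. Make a level-$J$ request and set $\mathbf h=\bar{\mathbf g}_J$.
3. For $j=J-1,\dots,0$, toss a fresh coin. With probability $1-q_j/q_{j+1}$, leave the loop. Otherwise make a level-$j$ request and add $(\bar{\mathbf g}_j-\bar{\mathbf g}_{j+1})/q_j$ to $\mathbf h$.
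4. Return $\mathbf h$.

Two further provisions complete the rule.

**(1) Stage budget.** A level-$j$ request has *price* $1/T+4^{-j}/\Lambda^2$. If the next request would raise the total price of an audited stage above $32$, the PS abandons the stage and sets $\mathbf u_{s+1}=\mathbf u_s$.

**(2) Output.** Let $S$ be the number of stages that have ended by the end of round $K$. It depends on the $\varepsilon_k$ and on the coins, but not on the answers $\mathbf g^k$. Let $S_K$ be its smallest value over all coin outcomes. The PS outputs $\hat{\mathbf x}=\mathbf u_{S_K}$. It can compute $S_K$ by a dynamic program that records, within each stage, the latest possible round for each step, level and price spent.

For the analysis, we append rounds with $\varepsilon_k=0$ and exact answers after round $K$. Then every $\mathbf u_s$ is defined.

### B. Accuracy of the Stages

**Lemma 4.** *Conditionally on the history at its start, Algorithm 2 without the stage budget satisfies*
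$$
\|\mathbb E\mathbf h-\nabla F(\mathbf y)\|\le b+\Delta,\qquad\mathbb E\|\mathbf h-\nabla F(\mathbf y)\|^2\le34T(b+\Delta)^2 .
$$

*Proof.* Whether a round is accepted is determined before its noise is drawn. Hence the error $\boldsymbol\delta$ of $\mathrm{Request}(\mathbf y,b',n)$ satisfies, conditionally on the start of the request,
$$
\|\mathbb E\boldsymbol\delta\|\le b'+\Delta,\qquad(\mathbb E\|\boldsymbol\delta\|^2)^{1/2}\le b'+\Delta+\nu/\sqrt n.\tag{12}
$$
This proves the lemma for a plain stage.

In an audited stage, put $B=b+\Delta$. Let $\chi_j$ indicate that level $j$ is requested, so that $\mathbb E\chi_j=q_j$. Let $\boldsymbol\delta_j=\bar{\mathbf g}_j-\nabla F(\mathbf y)$ if $\chi_j=1$, and $\boldsymbol\delta_j=0$ otherwise. By (12), $\mathbb E\|\boldsymbol\delta_j\|^2\le q_j4^{j+1}B^2$. Rearranging the estimator gives
$$
\mathbf h-\nabla F(\mathbf y)=\frac{\boldsymbol\delta_0}{q_0}+\sum_{j=1}^J\Big(\frac{\chi_j}{q_j}-\frac{\chi_{j-1}}{q_{j-1}}\Big)\boldsymbol\delta_j .
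$$
The coin that determines $\chi_{j-1}$ is tossed after $\boldsymbol\delta_j$ is fixed. The terms of the sum are therefore martingale differences in the order $j=J,\dots,1$, even for adversarial errors.

Given $\chi_j=1$ and $\boldsymbol\delta_j$, the coefficient of $\boldsymbol\delta_j$ has second moment at most $1/(q_jq_{j-1})$. The $j$-th term thus has second moment at most
$$
4^{j+1}B^2/q_{j-1}=16TB^2/\Lambda .
$$
So the sum has mean zero and second moment at most $16TB^2$. By (12), the term $\boldsymbol\delta_0/q_0$ has mean of norm at most $B$. Its second moment is at most $4B^2/q_0\le TB^2$. Both claims follow. ∎

**Lemma 5.** *For every $s$,*
$$
\mathbb E\|\mathbf u_s-\mathbf x^*\|^2\le r_s^2+17000\,\Delta^2/\mu^2 .
$$

*Proof.* Condition on the start of stage $s$. We first analyze a virtual stage that is never abandoned. It agrees with the real stage until the budget would be exceeded, and it receives exact answers afterwards. Put $B=b_s+\Delta$, $V=34TB^2$ and $\mathbf d_t=\mathbf h_t-\nabla F(\mathbf y_t)$.

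We have $\mathbf x_t-\mathbf y_t=\frac{\lambda_t}{A_t}(\mathbf z_t-\mathbf z_{t-1})$ and $L\lambda_t^2/A_t\le1/2$. Smoothness and convexity give
$$
A_tF(\mathbf x_t)\le A_{t-1}F(\mathbf x_{t-1})+\lambda_tF(\mathbf x^*)+\lambda_t\langle\nabla F(\mathbf y_t),\mathbf z_t-\mathbf x^*\rangle+\tfrac14\|\mathbf z_t-\mathbf z_{t-1}\|^2 .
$$
The update of $\mathbf z_t$ and Young's inequality give
$$
\begin{aligned}
\lambda_t\langle\mathbf h_t,\mathbf z_t-\mathbf x^*\rangle&=\tfrac12\|\mathbf z_{t-1}-\mathbf x^*\|^2-\tfrac12\|\mathbf z_t-\mathbf x^*\|^2-\tfrac12\|\mathbf z_t-\mathbf z_{t-1}\|^2,\\
-\lambda_t\langle\mathbf d_t,\mathbf z_t-\mathbf x^*\rangle&\le-\lambda_t\langle\mathbf d_t,\mathbf z_{t-1}-\mathbf x^*\rangle+\lambda_t^2\|\mathbf d_t\|^2+\tfrac14\|\mathbf z_t-\mathbf z_{t-1}\|^2 .
\end{aligned}
$$
Define
$$
W_t=\mathbb E\big[A_t(F(\mathbf x_t)-F(\mathbf x^*))+\tfrac12\|\mathbf z_t-\mathbf x^*\|^2\big],\qquad W=\max_{0\le t\le T}W_t .
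$$
The three relations and Lemma 4 imply
$$
W_t\le W_{t-1}+\lambda_tB\sqrt{2W_{t-1}}+\lambda_t^2V .
$$
Sum over $t$, using $A_TB\sqrt{2W}\le W/2+A_T^2B^2$ and $\sum_t\lambda_t^2\le2A_T^2/T$. This yields
$$
W\le\|\mathbf u_s-\mathbf x^*\|^2+2A_T^2(B^2+2V/T)=\|\mathbf u_s-\mathbf x^*\|^2+138A_T^2B^2 .
$$
Our choice of $T$ ensures $18\le\mu A_T\le23$. By strong convexity,
$$
\mathbb E\|\mathbf x_T-\mathbf x^*\|^2\le\frac{2W}{\mu A_T}\le\frac18\|\mathbf u_s-\mathbf x^*\|^2+\frac{6348B^2}{\mu^2}.\tag{13}
$$

If the stage is audited, the expected price of the virtual stage is
$$
\sum_{j=0}^JTq_j\Big(\frac1T+\frac{4^{-j}}{\Lambda^2}\Big)\le\frac73+\frac{J+1}\Lambda\le4 .
$$
By Markov's inequality, the real stage is abandoned with conditional probability at most $1/8$. When it is not abandoned, it returns the virtual $\mathbf x_T$. Using (13), $B^2\le2b_s^2+2\Delta^2$ and $b_s=\mu r_s/256$, and removing the conditioning, we obtain
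$$
\mathbb E\|\mathbf u_{s+1}-\mathbf x^*\|^2\le\frac14\mathbb E\|\mathbf u_s-\mathbf x^*\|^2+\frac{r_s^2}4+\frac{12696\,\Delta^2}{\mu^2}.
$$
The lemma follows by induction. ∎

### C. Waiting Time and Convergence Guarantee

It remains to show that enough stages end. The idea is that the waiting times of the algorithm define a set of cuts, so slow progress forces $\Phi_a$ to be large. We also record a simpler bound that has no logarithm. Let $\varepsilon_{(m)}$ be the $m$-th smallest of all $K$ errors, and put
$$
\Psi=\min_{1\le m\le K}\Big\{R^2e^{-m/(2500\sqrt\kappa)}+\frac{\nu^2}{\mu^2m}+\frac{\varepsilon_{(m)}^2}{\mu^2}\Big\}.
$$

**Lemma 6.** *For every outcome of the coins, $r_S^2\le C\min\{\Lambda^2\Phi_{1/2500},\Psi\}$.*

*Proof.* Stages $0,\dots,S$ cover all $K$ rounds, and stage $S$ is unfinished. We choose cuts so that each stage $s\le S$ contains at most $32T$ cuts and its gaps satisfy
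$$
\sum_I\rho(I)^{-2}\le32\Lambda^2/b_s^2.\tag{14}
$$

In an audited stage, cut at the last round of each completed request. The budget allows at most $32T$ requests, and their levels satisfy $\sum4^{-j}\le32\Lambda^2$. The gap of a level-$j$ request, completed or not, contains at most $n_j-1\le\nu^2/(2^jb_s)^2$ accepted rounds. By (R1), its resolution is at least $2^jb_s$. This proves (14).

In a plain stage, let $n=\lceil\nu^2/(Tb_s^2)\rceil$ and $n_0=\lfloor\nu^2/b_s^2\rfloor+1$. Cut at every $n_0$-th accepted round, and also at the last round if the stage has ended. There are at most $\lceil Tn/n_0\rceil$ gaps, each of resolution at least $b_s$ by (R1). This number is at most $T$, because $n\le n_0$. It is also at most $\Lambda^2+1$, because
$$
Tn\le T+\nu^2/b_s^2\le(\Lambda^2+1)\nu^2/b_s^2 .
$$
So (14) holds again.

Let $\mathcal C$ be the resulting set of cuts and let $a=1/2500$. A gap in stage $s$ is followed by at most $32T(S+1-s)$ cuts. Moreover, $e^{32aT/\sqrt\kappa}\le\sqrt2$, since $T\le13\sqrt\kappa$. Using $\mu^2/b_s^2=2^{16}2^{s-S}/r_S^2$, we get
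$$
\frac1{\Phi_a}\le P_a(\mathcal C)\le\frac{2^{(S+1)/2}}{R^2}+\sum_{s=0}^S2^{(S+1-s)/2}\,\frac{32\Lambda^2\mu^2}{b_s^2}\le\frac{C\Lambda^2}{r_S^2}.
$$
This is the first bound.

For the second, fix $m$. If $b_S<\varepsilon_{(m)}$, then $r_S^2\le2^{16}\varepsilon_{(m)}^2/\mu^2$. Otherwise every threshold used so far is at least $\varepsilon_{(m)}$, so at least $m$ rounds were accepted. An audited stage accepts at most $32T+32\Lambda^2\nu^2/b_s^2\le64T$ rounds, and a plain stage accepts at most $T+\nu^2/b_s^2$. Therefore
$$
m\le64T(S+1)+2\nu^2/b_S^2 .
$$
One of the two terms is at least $m/2$. If it is the first, then
$$
r_S^2\le2R^22^{-m/(128T)}\le2R^2e^{-m/(2500\sqrt\kappa)}.
$$
If it is the second, then $r_S^2\le2^{18}\nu^2/(\mu^2m)$. Minimizing over $m$ finishes the proof. ∎

**Theorem 2.** *For every $\kappa\ge1$, every sequence $\varepsilon_1,\dots,\varepsilon_K$ and every admissible instance, FedAudit satisfies*
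$$
\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le C\Big(\min\big\{\Lambda^2\Phi_{1/2500},\ \Psi\big\}+\frac{\Delta^2}{\mu^2}\Big).
$$
*In particular, this holds under Assumptions 1–4 for any client selection and compression policy that meets the bounds of Lemma 1.*

*Proof.* The index $S_K$ is deterministic, so Lemma 5 applies to $\mathbf u_{S_K}$. Some coin outcome has $S=S_K$, so Lemma 6 bounds $r_{S_K}^2$. ∎

**Remark.** The quantity $\Phi_a$ depends on $a$ and $L$ only through $a/\sqrt\kappa$. Hence $\Phi_{1/2500}$ at smoothness $L$ equals $\Phi_{31}$ at smoothness $L'=77500^2L$. For $\Delta=0$, Theorems 1 and 2 therefore show that, on every sequence, the error of FedAudit is at most $C\log^3(2\kappa)$ times the minimax error at smoothness $L'$. When $\nu=0$, the factor is $C\log^2(2\kappa)$.

## VI. Performance Evaluation

Our evaluation is analytical. We first compare Theorem 2 with (1), and then with bounds that use more information about the errors.

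### A. Comparison with the FedCG Bound

**Corollary 1.** *Let Assumptions 1–4 hold with uniform weights and nonincreasing $\eta_k$. Suppose that $\alpha_k\le\alpha$ and $\beta_n^k\le\beta$. Without knowing $\alpha$ or $\beta$, FedAudit achieves*
$$
\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le C\Big(R^2e^{-K/(5000\sqrt\kappa)}+\frac{\sigma^2}{\mu^2MHK}+\big(\kappa G(H-1)\eta_{\lceil K/2\rceil}\big)^2+\frac{(\alpha+\beta/H)^2}{\mu^2}\Big).
$$

*Proof.* Apply Lemma 1 with $\varepsilon_k=LG(H-1)\eta_k/2$ and $\Delta=\alpha+\beta/H$. Then use Theorem 2, taking $m=\lceil K/2\rceil$ in $\Psi$. ∎

For the learning rate $\eta_k=\mathcal O(1/k)$ of [1], this bound is $\mathcal O(1/K)+\mathcal O(\alpha^2)+\mathcal O(\beta^2)$. Squared error floors are already familiar from [3]–[7]. The corollary shows that the rule loses no logarithmic factor in this case. The gain over those analyses appears when the errors vary.

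### B. Effect of the Order of Rounds

Let $\nu=\Delta=0$ and $\kappa\ge100$. Let $4^h$ be the largest power of four that is at most $\sqrt\kappa$, and set
$$
n=\lceil10^4\ln\kappa\rceil,\qquad K=n4^h,\qquad\varepsilon=\mu R\kappa^{-1/4}.
$$
Let $v(k)$ be the largest $v\le h$ such that $4^v$ divides $k$. Consider the periodic sequence
$$
\varepsilon_k=2^{h-v(k)}\varepsilon.\tag{15}
$$
Three quarters of its rounds have error of order $\mu R$. Only one round per period has error $\varepsilon$.

**Corollary 2.** *On the sequence (15), FedAudit has expected squared error at most $CR^2\log^2\kappa/\sqrt\kappa$. If the same errors are sorted in increasing or in decreasing order, every rule has worst-case expected squared error at least $cR^2/\log\kappa$.*

*Proof.* Let $a=1/2500$ and consider any set $\mathcal C$ of $t$ cuts. If $t\ge K/2$, the first term of (4) is at least $e^{an/8}/R^2\ge\sqrt\kappa/R^2$. If some gap has length at least $4^h$, its resolution is $\varepsilon$, so $P_a(\mathcal C)\ge\mu^2/\varepsilon^2=\sqrt\kappa/R^2$.

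In the remaining case, each nonempty gap $I$ contains a multiple of $4^{\lfloor\log_4|I|\rfloor}$. Hence $\rho(I)^2\le4^{h+1}\varepsilon^2/|I|$. The gaps have total length at least $K/2$, so
$$
P_a(\mathcal C)\ge\frac{n\mu^2}{8\varepsilon^2}\ge\frac{\sqrt\kappa}{R^2}.
$$
Thus $\Phi_a\le R^2/\sqrt\kappa$, and Theorem 2 gives the first claim.

For $0\le j\le h$, exactly $n4^j$ rounds have error at most $2^j\varepsilon$. It follows that
$$
\varepsilon_{(m)}^2\ge\varepsilon^2m/n\qquad(1\le m\le K).\tag{16}
$$
In either sorted order, cut the $\lfloor\sqrt\kappa\rfloor$ rounds at the accurate end. One nonempty gap remains, and by (16) its squared resolution is at least $\mu^2R^2/n$. Hence $P_{31}\le e^{31}(1+n)/R^2$, and Theorem 1 gives the second claim. ∎

Any guarantee that is unchanged by reordering the errors must also hold for the sorted sequences. On (15), it therefore exceeds ours by a factor $\Omega(\sqrt\kappa/\log^3\kappa)$, whichever algorithm it describes. This covers all bounds based on the maximum, the mean or the quantiles of the errors.

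The same gap holds for bounds that charge the squared weighted mean of $\varepsilon_k/\mu$ with weights $\mathcal O(1/\sqrt\kappa)$. Such weights arise when an accelerated method spreads its error over at least order $\sqrt\kappa$ steps. Half of the weight must then lie outside the best $\Omega(\sqrt\kappa)$ rounds. By (16), the squared mean is $\Omega(R^2/\log\kappa)$, even if poor rounds are discarded first.

## VII. Conclusion

We replaced the worst-round errors in the FedCG bound by a quantity that depends on the sizes and the order of all selection and compression errors. FedAudit attains this quantity by changing only the PS, and our lower bound shows that it is nearly optimal for every sequence. The two bounds differ by at most three logarithmic factors in $\kappa$ and a constant factor in the smoothness parameter. Removing the logarithms remains open.
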